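# Gaussian Particle Flow on Gaussian Targets: Sharp Linear Convergence with Few Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Particle Flow fits a Gaussian approximation by moving $N$ particles in $\mathbb R^D$. Its known convergence rates need $N>D$, although the method is cheapest when $N\ll D$. For Gaussian targets we remove this restriction and prove the two conjectures of Galy-Fajou, Perrone and Opper. If $N>D$, the flow contracts the error of the whole precision matrix by the factor $e^{-2t}$. If $2\le N\le D$, the covariance converges from almost every start to a best rank-$(N-1)$ approximation of the target covariance, and we determine the optimal linear rate. This also holds for the discrete algorithm with a small constant step and a bounded random start. For fixed $N$, conditioning and spectral gap, the linear phase begins with high probability after $O(\log D)$ iterations, and this order is optimal. The constant in that bound is exponential in $N$. For the flow, a multiscale start makes it linear in $N$ when the leading eigenvalues are separated.

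## 1. Introduction

*Variational Inference* **(VI)** with a full Gaussian covariance becomes expensive in high dimensions. *Gaussian Particle Flow* **(GPF)** (Galy-Fajou et al., 2020) avoids this cost by storing the covariance implicitly, in $N$ particles. Apart from gradient evaluations, an iteration takes $\mathcal O(N^2D)$ operations, so the regime of interest is $N\ll D$.

The theory is weakest in this regime. For Gaussian targets and $N>D$, Galy-Fajou et al. showed that the fixed point is exact and that the mean and the *trace* of the precision converge linearly. For $N\le D$, they showed that a fixed point reproduces *some* $N-1$ eigenvalues of the target covariance. They conjectured that the whole covariance converges at a target-independent rate in the first case, and that the *largest* eigenvalues are found in the second. Liu et al. (2023) obtained an asymptotic form of the first statement. To our knowledge, all rates proved so far assume a nonsingular empirical covariance.

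In this work we prove linear convergence on Gaussian targets for every $N\ge2$. For $N>D$ we obtain a contraction of the flow whose rate and constant are both optimal and independent of the target. For $N\le D$ there are at least $\binom{D}{N-1}$ fixed covariances, and there can be continua of them. We show that randomly initialized GPF selects an optimal one without added noise, in continuous time and, from a bounded start, for small constant steps. We also find the optimal rate and bound the time before it takes effect. Appendix A discusses earlier work and the ideas we borrow.

## 2. Gaussian Particle Flow

### 2.1. Particle dynamics

Let $p(x)\propto e^{-\varphi(x)}$ be the target. Let $m$ and $C=\frac1N\sum_i(x_i-m)(x_i-m)^\top$ be the empirical mean and covariance of the particles. With $g_j=\nabla\varphi(x_j)$, one GPF step is

$$x_i\leftarrow x_i-\frac{\eta_1}{N}\sum_jg_j-\eta\Big(\frac1N\sum_jg_j(x_j-m)^\top-I\Big)(x_i-m).$$

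From now on $p=\mathcal N(\mu,\Sigma)$ and $\Lambda=\Sigma^{-1}$. The eigenvalues of $\Sigma$ are $\sigma_1\ge\dots\ge\sigma_D>0$. The mean decouples, with $m_n-\mu=(I-\eta_1\Lambda)^n(m_0-\mu)$, so we study the covariance.

Put $k=\min(N-1,D)$ and write $C=ZZ^\top$ with $Z\in\mathbb R^{D\times k}$. For $N\le D$ we take $Z=N^{-1/2}[x_1,\dots,x_N]\,O_N$, where the columns of $O_N$ are an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^N$. The algorithm and its continuous-time limit, which we call *the flow*, are

$$Z_{n+1}=Z_n+\eta f(Z_n),\qquad \dot Z=f(Z),\qquad f(Z)=Z-\Lambda ZZ^\top Z.\tag{1}$$

Along the flow, $\dot C=2C-\Lambda C^2-C^2\Lambda$. The flow exists for all $t\geq0$ because $\operatorname{tr}\dot C\le2\operatorname{tr}C$, and it preserves rank because $\dot Z=(I-\Lambda C)Z$.

### 2.2. Low-rank approximations

Let $\mathcal M$ be the set of best rank-$k$ approximations of $\Sigma$ in Frobenius norm. Its elements are $\Sigma\Pi_*$, where $\Pi_*$ projects onto a span of eigenvectors for $\sigma_1,\dots,\sigma_k$. Define

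$$\rho=\min\Big(\{2\}\cup\Big\{\frac{\sigma_i}{\sigma_j}-1:\ i\le k<j,\ \sigma_i>\sigma_j\Big\}\Big)>0.$$

If $\sigma_k>\sigma_{k+1}$, then $\mathcal M$ is a single point and $\rho=\min(2,\sigma_k/\sigma_{k+1}-1)$.

For $C$ with nonzero eigenvalues $\nu_1\ge\dots\ge\nu_k$, the covariance part of the free energy is

$$\mathcal F(C)=\tfrac12\operatorname{tr}(\Lambda C)-\tfrac12\sum_{i\le k}\log\nu_i .$$

Let $\mathcal F_*$ be its value on $\mathcal M$. The trace inequality $\operatorname{tr}(\Lambda C)\ge\sum_i\nu_i/\sigma_i$ gives

$$\mathcal F(C)-\mathcal F_*\ge\frac12\sum_{i\le k}\Big(\frac{\nu_i}{\sigma_i}-1-\log\frac{\nu_i}{\sigma_i}\Big)\ge0.$$

### 2.3. Assumptions

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $c$ denotes a sufficiently large absolute constant. We use three conditions.

- **(A1)** $\kappa^{-1}I\preceq\Sigma\preceq I$, with $\kappa\ge4$.
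- **(A2)** $0<\eta\le1/(100\kappa^2)$.
- **(A3)** The initial particles are i.i.d. $\mathcal N(m^0,\Sigma^0)$, with $\Sigma^0\succeq(\kappa D)^{-1}I$.

Condition (A1) only fixes units, since the dynamics is invariant under a common rescaling of $C$ and $\Sigma$. A cubic iteration with a fixed step can diverge from a large start, so we work on the event $\mathcal B=\{\|C_0\|\le2\}$.

Under (A3) and for $N\le D$, the columns of $Z_0$ are i.i.d. $\mathcal N(0,\Sigma^0/N)$. For $\Sigma^0=I/(4D)$, the standard norm bound for Gaussian matrices gives $\mathbb P(\mathcal B)\ge1-e^{-2D}$.

### 2.4. Convergence for Gaussian targets

**More particles than dimensions.** The first result controls the whole precision matrix.

**Theorem 1** *Let $N\ge D+1$, let the initial covariance be nonsingular, and put $H=C^{-1}-\Lambda$. For every Gaussian target the flow satisfies*

$$\|H(t)\|_F\le e^{-2t}\|H(0)\|_F .$$

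*Equality holds at a time $t>0$ if and only if $C(0)$ commutes with $\Sigma$. Under (A1), (A2) and $(2\kappa)^{-1}I\preceq C_0\preceq2I$, the algorithm satisfies*

$$\|H_{n+1}\|_F\le\big(1-2\eta+25\kappa\eta^2\|H_n\|\big)\|H_n\|_F\le\big(1-\tfrac32\eta\big)\|H_n\|_F .$$

**Proof:** See Appendix C.

**Fewer particles than dimensions.** Our main result identifies the limit and the rate. Write $K(\varepsilon)=\exp\big(k(\kappa/\varepsilon)^c\big)$.

**Theorem 2** *Let $2\le N\le D$ and assume (A1)–(A3). Almost surely on $\mathcal B$, the iterates $C_n$ converge to some $C_\infty\in\mathcal M$. For $\delta\in(0,\frac12]$, put $t_*=K(\rho)\log(D/\delta)$ and $n_*=\lceil t_*/\eta\rceil$. On $\mathcal B$, outside an event of probability at most $\delta$,*

$$\|C_n-C_\infty\|_F\le(1-\eta\rho)^{\,n-n_*}\qquad\text{for all }n\ge n_* .$$

*The same holds for the flow, with the bound $e^{-\rho(t-t_*)}$ for $t\ge t_*$. For every Gaussian target, the flow converges to a point of $\mathcal M$ from Lebesgue-almost every initial configuration.*

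**Proof:** See Appendix E.

Repeated eigenvalues are allowed. When $\rho$ is tiny, the optimal subspace is identified slowly. The free energy still obeys a bound that involves no spectral gap.

**Theorem 3** *In the setting of Theorem 2, let $\varepsilon\in(0,1]$. On $\mathcal B$, outside an event of probability at most $\delta$,*

$$\mathcal F(C_n)-\mathcal F_*\le k\varepsilon\qquad\text{whenever }\eta n\ge K(\varepsilon)\log(D/\delta).$$

**Proof:** See Appendix D.

The constant $K$ does not depend on $D$, but it is exponential in $k$. A different start for the same flow gives a polynomial bound.

**Theorem 4** *Let $2\le N\le D$ and assume (A1). Suppose that $\sigma_r\ge(1+\gamma)\sigma_{r+1}$ for all $r\le k$, where $\gamma\in(0,1]$. For $\delta\in(0,\frac12]$, put $T=(\kappa/\gamma)^c\log(D/\delta)$. Draw a uniformly random orthonormal family $\xi_1,\dots,\xi_k$, and place the particles so that*

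$$C(0)=\sum_{r\le k}e^{-2(r-1)T}\xi_r\xi_r^\top .$$

*With probability at least $1-\delta$, the flow satisfies $\|C(t)-C_\infty\|_F\le e^{-\rho(t-2kT)}$ for all $t\ge2kT$, where $\mathcal M=\{C_\infty\}$.*

**Proof:** See Appendix F.

This start contains exponentially small scales, so Theorem 4 is a statement about exact arithmetic.

## 3. Sharpness and Examples

The rate $\rho$ is optimal. For fixed $k$, $\kappa$ and $\rho$, so is the order $\log(D/\delta)$.

**Proposition 5** *Consider the algorithm in the setting of Theorem 2.*

*(a) For each $\rho'\in(\rho,1/\eta)$, with positive probability $\mathcal B$ holds and $\sup_n(1-\eta\rho')^{-n}\|C_n-C_\infty\|_F=\infty$.*

*(b) Let $\Sigma^0=I/(4D)$, $\sigma_1>\sigma_{k+1}$ and $s\in(0,1]$. With probability at least $\frac34(s/3)^k$, the event $\mathcal B$ holds and $C_n$ stays at distance at least $\sigma_1/2$ from $\mathcal M$ while $\eta n\le\frac12\log(2\sigma_1D/s^2)$.*

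**Proof:** See Appendix E.

**Spiked targets.** If $\sigma_k\ge3\sigma_{k+1}$, then $\rho=2$. In this case $k+1$ particles attain the same rate as $D+1$ particles.

**Power-law targets.** If $\sigma_i=i^{-\alpha}$ with $\alpha>0$, then $\rho=\min(2,(1+1/k)^\alpha-1)$, which is about $\alpha/k$ for large $k<D$. Additional particles then improve the limit but slow the final convergence.

## 4. Conclusion

On a Gaussian target, the flow with $N\le D$ particles almost always finds the leading principal components, at a rate set by the relative spectral gap. With $N>D$ it contracts the precision error by a factor that does not depend on the target. We have not shown that the waiting time is polynomial in $N$ for i.i.d. initial particles. That question remains open, as does a low-rank theory for non-Gaussian targets.

## Appendix A. Related Work

**Particle-based Gaussian VI.** The algorithm, the trace identity and the description of the fixed points are due to Galy-Fajou et al. (2020). Their journal version (2021) relates the largest eigenvalues to the minimum of a regularized free energy, which is the origin of our $\mathcal F$.

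GPF is a form of *Stein Variational Gradient Descent* **(SVGD)** with a bilinear kernel. Liu and Wang (2018) proved that nondegenerate fixed points for such a kernel match Gaussian moments. The closest convergence analysis is that of Liu et al. (2023). For nonsingular covariances, they obtain an error of order $e^{-2t}$ in the centered case and a closed form for commuting initial data. They also give a discrete-time result under further conditions on the start. Balasubramanian et al. (2026) prove uniform-in-time moment estimates, again for nondegenerate covariances. Theorem 1 adds a contraction with constant one and no commutation assumption. Theorems 2–4 treat the singular case.

**Subspace flows.** Equation (1) belongs to the family of principal and minor component flows (Oja, 1982; Manton et al., 2005). In Oja's subspace flow, the span of $Z$ follows a power method. In (1) the span is also driven by the anisotropic factor $Z^\top Z$, so that solution formula is unavailable.

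**Saddle points.** Lee et al. (2016) proved that gradient descent almost surely avoids strict saddles, without a rate. Du et al. (2017) showed that successive escape times can grow geometrically. Jin et al. (2017) obtained fast escape by injecting noise. We borrow their comparison of two trajectories that differ in an unstable direction.

**Other borrowed ideas.** Lemma 8 is a discrete version of the logarithmic convexity argument of Agmon and Nirenberg (1967). Estimate (10) is a matrix analogue of the $H^{-1}$ contraction for porous medium equations (Brézis, 1971). The rank-by-rank mechanism of Theorem 4 resembles greedy low-rank learning from a small start (Li et al., 2021).

## Appendix B. One-step estimates

We assume (A1) and (A2). We write $X\lesssim Y$ or $X=O(Y)$ when the Euclidean or Frobenius norm of $X$ is at most $\kappa^cY$. Since $\kappa\ge4$, this absorbs absolute constants. It hides no dependence on $D$, $k$ or $\eta$. A subscript $+$ denotes the next iterate.

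### B.1. Confinement and descent

Let $\Pi$ project onto the range of $C$, and put

$$\Pi^\perp=I-\Pi,\qquad A=\Lambda C-\Pi,\qquad a=\|A\|_F .$$

Then $Z_+=(I-\eta A)Z$, and $\|A\|\le3\kappa$ whenever $\|C\|\le2$. We will often use

$$C=\Sigma\Pi+\Sigma A=\Pi\Sigma+A^\top\Sigma.\tag{2}$$

**Lemma 6** *If $C$ has rank $k$ and $\|C\|\le2$, then*

$$\|C_+\|\le2,\qquad \nu_k(C_+)\ge\min\Big\{\big(1+\tfrac\eta2\big)\nu_k(C),\ \tfrac1{2\kappa}\Big\},\qquad\mathcal F(C_+)\le\mathcal F(C)-\tfrac\eta2a^2 .$$

**Proof.** Let $G=Z^\top Z$ and $W=Z^\top\Lambda Z$, so that $G\preceq W\preceq\kappa G$. Then

$$G_+=G+\eta(2G-GW-WG)+\eta^2Z^\top A^\top AZ,$$

and the last term lies between $0$ and $9\kappa^2\eta^2G$. Fix a unit vector $y$ and put $s=y^\top Gy$. Then $|Wy|\le\kappa\sqrt{2s}$. For $0\preceq E\preceq2I$ and $b=y^\top Ey$, it follows that $|y^\top EWy|\le2\kappa\sqrt{bs}$.

First take $E=2I-G$, so that $s+b=2$. Then

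$$y^\top G_+y\le s-2\eta s+4\kappa\eta\sqrt{bs}+9\kappa^2\eta^2s\le s+b-2\eta s+13\kappa^2\eta^2s\le2 .$$

Next take $E=G-\nu I$ with $\nu=\nu_k$, so that $s=\nu+b$. Then

$$\begin{aligned}y^\top G_+y&\ge s+2\eta s-2\eta\kappa\nu s-4\kappa\eta\sqrt{bs}\\&\ge\nu+\tfrac b2+\eta(\nu+b)(2-2\kappa\nu-8\kappa^2\eta)\ \ge\ \nu\big(1+\eta(\tfrac32-2\kappa\nu)\big).\end{aligned}$$

The last expression increases with $\nu\in[0,2]$, and it is at least $(1+\eta/2)\nu$ for $\nu\le1/(2\kappa)$. This proves the second claim.

For the third, let $U$ be an orthonormal basis of the range of $C$, and put $S=\frac12U^\top(A+A^\top)U$. We have $\det G_+/\det G\ge\det(I-2\eta S)$. Since $-\log(1-z)\le z+z^2$ for $|z|\le\frac12$, the logarithmic part of $\mathcal F$ increases by at most $\eta\langle\Pi,A\rangle+2\eta^2a^2$. The trace part increases by at most $-\eta\langle\Lambda C,A\rangle+\kappa\eta^2a^2$. The sum is $-\eta a^2+(\kappa+2)\eta^2a^2\le-\eta a^2/2$. ∎

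Let $\mathcal K$ be the set of rank-$k$ covariances whose nonzero eigenvalues lie in $[1/(2\kappa),2]$. By Lemma 6 it is invariant. It contains $\mathcal M$, and $0\le\mathcal F-\mathcal F_*\le2k\kappa$ on it.

Orthogonal projectors of equal rank satisfy $\|\Pi'-\Pi\|_F=\sqrt2\|\Pi^\perp\Pi'\|_F$. For $C,C'\in\mathcal K$ and $\Delta=C'-C$, we have $\Pi^\perp\Pi'=\Pi^\perp\Delta\,(C')^\dagger$, where $\dagger$ is the pseudoinverse. Together with $C_+=(I-\eta A)C(I-\eta A)^\top$, this gives

$$\|\Pi'-\Pi\|_F\le3\kappa\|\Delta\|_F,\qquad\|A'-A\|_F\le4\kappa\|\Delta\|_F,\qquad\|C_+-C\|_F\le5\eta a.\tag{3}$$

### B.2. Comparing two trajectories

One fixed operator describes the linearization at all fixed points. Give triples of $D\times D$ matrices the Euclidean norm $|\cdot|$, and define

$$b_\Pi(\Delta)=\big(\sqrt2\,\Pi^\perp\Delta\Pi,\ \Pi\Delta\Pi,\ \Pi^\perp\Delta\Pi^\perp\big),$$

$$J(X_1,X_2,X_3)=\big(X_1-\Lambda X_1\Sigma,\ -\Lambda X_2\Sigma-\Sigma X_2\Lambda,\ 2X_3\big).$$

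The map $b_\Pi$ is an isometry on symmetric matrices. The operator $J$ is self-adjoint, with $\|J\|\le2\kappa$.

**Lemma 7** *For $C,C'\in\mathcal K$, put $x=b_\Pi(C'-C)$ and $x_+=b_{\Pi_+}(C'_+-C_+)$. Then*

$$x_+=x+\eta Jx+O\big(\eta(a+|x|)|x|\big).$$

**Proof.** We have $C_+=C+\eta(2C-\Lambda C^2-C^2\Lambda)+\eta^2ACA^\top$. By (3), $A'C'A'^\top-ACA^\top=O((a+|x|)|x|)$. Subtracting the two updates gives $\Delta_+=\Delta+\eta Y+O(\eta(a+|x|)|x|)$, where

$$\begin{aligned}Y&=2\Delta-\Lambda C\Delta-\Delta C\Lambda-\Lambda\Delta C-C\Delta\Lambda\\&=2\Delta-\Pi\Delta-\Delta\Pi-\Lambda\Delta\Pi\Sigma-\Sigma\Pi\Delta\Lambda+O(a|x|).\end{aligned}$$

The second line uses (2). That identity also shows that $[\Sigma,\Pi]=O(a)$, and hence $[\Lambda,\Pi]=O(a)$. Taking the three blocks yields $b_\Pi(Y)=Jx+O(a|x|)$. Finally, $\Delta_+=O(|x|)$ and $\Pi_+-\Pi=O(\eta a)$, so replacing $b_\Pi(\Delta_+)$ by $b_{\Pi_+}(\Delta_+)$ costs $O(\eta a|x|)$. ∎

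Let $R(x)=\langle x,Jx\rangle/|x|^2$. The next lemma shows that an error lowers $R$ only by its *square*. This is useful because Lemma 6 controls $\sum_n\eta a_n^2$ over arbitrarily long times.

**Lemma 8** *Let $x\ne0$ and $x_+=x+\eta(Jx+r)$, where $|r|\le\omega|x|$ and $\omega\le1$. Then*

$$|x_+|\ge\big(1+\eta(R(x)-\omega)\big)|x|,\qquad R(x_+)\ge R(x)-7\eta\omega^2 .$$

**Proof.** Normalize $|x|=1$. The first bound follows from $|x_+|\ge\langle x_+,x\rangle$, and it implies $|x_+|\ge\frac12$.

Put $J_0=J-R(x)I$, $y=J_0x+r$ and $\alpha=1+\eta R(x)\in[\frac34,\frac54]$. Then $x_+=\alpha x+\eta y$, $\langle x,J_0x\rangle=0$ and $\eta\|J_0\|\le\frac12$. Therefore

$$\langle x_+,J_0x_+\rangle=2\alpha\eta\langle y-r,y\rangle+\eta^2\langle y,J_0y\rangle\ge\eta\big(|y|^2-\tfrac52\omega|y|\big)\ge-\tfrac{25}{16}\eta\omega^2 .$$

Dividing by $|x_+|^2$ gives the second bound. ∎

## Appendix C. Convergence of the precision ($N>D$)

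Here $A=-HC$. With $P=C^{-1}$, the flow gives $\dot H=-PHC-CHP$. In an eigenbasis of $C$ at the current time, the right side has entries $-(\nu_i/\nu_j+\nu_j/\nu_i)H_{ij}$. Since $[C,H]=-[C,\Lambda]$, we obtain

$$\frac d{dt}\|H\|_F^2=-4\|H\|_F^2-2\big\|C^{-1/2}[C,\Lambda]C^{-1/2}\big\|_F^2 .$$

This identity needs no normalization of $\Sigma$. It proves the bound, and it shows that equality forces $[C(0),\Lambda]=0$. Conversely, for commuting data the solution is $H(t)=e^{-2t}H(0)$.

For the algorithm, $C_n\in\mathcal K$ for all $n$. Put $B=(I-\eta A)^{-1}=I+\eta AB$, so that $\|B\|\le1.01$. Expanding $P_+=B^\top PB$ gives

$$H_+=H-\eta(PHC+CHP)+\eta^2\big(PA^2B+(PA^2B)^\top+B^\top A^\top PAB\big).$$

The first two terms multiply $H_{ij}$ by a number in $[0,1-2\eta]$. The last bracket has Frobenius norm at most $3.1\|P\|\|A\|\|A\|_F\le25\kappa\|H\|\|H\|_F$. Since $\|H\|\le2\kappa$, condition (A2) gives $25\kappa\eta\|H\|\le\frac12$. This proves Theorem 1. ∎

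## Appendix D. Escape from suboptimal fixed points ($N\le D$)

Fix $\varepsilon\in(0,1]$ and put $\tau=\kappa^{-c_1}\varepsilon^2$, where $c_1$ is a large absolute constant. For an integer $h\ge1/\eta$, call $C\in\mathcal K$

- *$h$-stalled* if $\mathcal F$ decreases by at most $\tau^2$ during the next $2h$ steps;
- *misaligned* if $\|\Pi^\perp\Sigma\Pi^\perp\|>\nu_k+\varepsilon$.

Let $\mathcal S_h$ be the set of $Z$ whose covariance has both properties.

The trajectory from an $h$-stalled point satisfies

$$\sum_{n<2h}\eta a_n^2\le2\tau^2,\qquad a_n^2\le320\kappa\tau^2\quad(n\le h).\tag{4}$$

The first bound is Lemma 6. For the second, (3) gives $a_{n+1}\ge(1-20\kappa\eta)a_n$. Hence $a_{n+j}^2\ge a_n^2/2$ for $0\le j\le1/(80\kappa\eta)$, and we sum over these $j$.

### D.1. The stalled set is thin

**Lemma 9** *For each $Z^\circ\in\mathcal S_h$ there is a matrix $V$ with $\|V\|_F=1$ and the following property. If $Z$ and $Z'=Z+sV$ both lie in $\mathcal S_h$ and within Frobenius distance $\tau$ of $Z^\circ$, then $|s|\le e^{-\varepsilon\eta h/8}$.*

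**Proof.** At $Z^\circ$, let $u$ be a unit eigenvector of $C$ for $\nu=\nu_k$. Let $v$ be a unit eigenvector of $\Pi^\perp\Sigma\Pi^\perp$ for its largest eigenvalue $\sigma$, so that $\nu+\varepsilon<\sigma\le1$. By (2) and (4), $\Sigma u=\nu u+O(\tau)$ and $\Sigma v=\sigma v+O(\tau)$. Hence $\Lambda v=v/\sigma+O(\tau)$. Set $V=vu^\top Z^\circ/\sqrt\nu$.

Assume $s\neq0$. Run the algorithm from $Z$ and $Z'$, and put $x_n=b_{\Pi_n}(C'_n-C_n)$. Since $|s|\le2\tau$, we have $C'_0-C_0=s\sqrt\nu\,(uv^\top+vu^\top+O(\tau))$. By (3),

$$x_0=s\sqrt{2\nu}\,\big((vu^\top,0,0)+O(\tau)\big).$$

For large $c_1$ this gives $|s|\lesssim|x_0|\lesssim\tau$ and $R(x_0)=1-\nu/\sigma+O(\tau)\ge3\varepsilon/4$.

Choose $M_1=\kappa^c$, independently of $c_1$, so that $|x_0|,a_n,a'_n\le M_1\tau$ for $n\le h$, and so that the error in Lemma 7 is at most $\eta\omega_n|x_n|$ with $\omega_n=M_1(a_n+|x_n|)$. Put $\varrho=80M_1\tau/\varepsilon$. For large $c_1$,

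$$M_1(M_1\tau+\varrho)\le\varepsilon/4,\qquad 14M_1^2\big(2\tau^2+4\varrho^2/\varepsilon\big)\le\varepsilon/4.\tag{5}$$

We prove by induction that $|x_n|\le\varrho$ and $R(x_n)\ge\varepsilon/2$ for $n\le h$. Suppose this holds up to some $n<h$. For $j\le n$ we then have $\omega_j\le\varepsilon/4$, and Lemma 8 gives

$$|x_{j+1}|\ge(1+\eta\varepsilon/4)|x_j|.\tag{6}$$

On the other hand, both trajectories move slowly. By (3), $|x_{n+1}|\le|x_n|+10\eta M_1\tau$. Comparing this with (6) gives $|x_n|\le\varrho/2$, and hence $|x_{n+1}|\le\varrho$.

Summing (6) yields $\sum_{j\le n}\eta|x_j|\le4\varrho/\varepsilon$, so $\sum_{j\le n}\eta|x_j|^2\le4\varrho^2/\varepsilon$. By (4) and (5), $7\sum_{j\le n}\eta\omega_j^2\le\varepsilon/4$. Lemma 8 now gives $R(x_{n+1})\ge\varepsilon/2$, which completes the induction.

Finally, (6) implies $|s|\lesssim|x_0|\le\varrho\,e^{-\varepsilon\eta h/8}$. For large $c_1$, the factor $\varrho$ absorbs the implied constant. ∎

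### D.2. Thin sets are rarely visited

**Lemma 10** *Under (A3), for all $n\ge0$ and $h\ge1/\eta$,*

$$\mathbb P(\mathcal B,\ Z_n\in\mathcal S_h)\le3\tau^{-1}(\kappa D)^6\exp\big(27\kappa\eta n-\varepsilon\eta h/8\big).$$

**Proof.** Put $t=\eta n$, $d=Dk$, $\Psi=\mathrm{id}+\eta f$ and $r=\frac\tau2(\kappa D)^{-4}e^{-27\kappa t}$. All balls are Frobenius balls. On the convex set $\Omega=\{\|Z\|<2\}$, the derivative $f'$ satisfies

$$\|f'(Z)\|\le13\kappa,\qquad\|f'(Z)-f'(Z')\|\le12\kappa\|Z-Z'\|_F .$$

So $\Psi$ is a diffeomorphism from $\Omega$ onto its image. Restricted to the event $Z_0,\dots,Z_{n-1}\in\Omega$, the law of $Z_n$ has a density $p_n$ of total mass at most one. In terms of the density $p_0$ of $Z_0$,

$$\log p_n(\Psi^nZ)=\log p_0(Z)-\sum_{j<n}\log\det\big(I+\eta f'(\Psi^jZ)\big).$$

*Step 1: the density varies little at scale $r$.* Let $Z$ have rank $k$ and $\|Z\|\le\sqrt2$. Let $Y$ be within distance $r$ of $\Psi^nZ$. By Lemma 6, every iterate of $Z$ has operator norm at most $\sqrt2$.

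Suppose that $\|X\|\le\sqrt2$, $s\le\frac12$ and $\|Y'-\Psi X\|_F\le(1-13\kappa\eta)s$. Then $X'\mapsto Y'-\eta f(X')$ is a contraction of the closed ball of radius $s$ about $X$. So $Y'$ has a preimage under $\Psi$ in that ball. Applying this $n$ times, we get $Y=\Psi^nY_0$ with

$$\|\Psi^jY_0-\Psi^jZ\|_F\le re^{26\kappa t}\le(\kappa D)^{-4}e^{-\kappa t}\qquad(j\le n).$$

By (A3), $\|\nabla\log p_0\|_F\le2\kappa D^{5/2}$ on $\Omega$. Each log-determinant is $24\kappa\eta d$-Lipschitz there. Hence

$$|\log p_n(Y)-\log p_n(\Psi^nZ)|\le\big(2\kappa D^{5/2}+24\kappa D^2t\big)(\kappa D)^{-4}e^{-\kappa t}\le1 .$$

*Step 2: averaging over balls.* Let $S$ be the set of points $\Psi^nZ\in\mathcal S_h$ with $Z$ as in Step 1. By Step 1 and Fubini's theorem,

$$\int_Sp_n\le e\int p_n(Y)\,\frac{\operatorname{vol}(S\cap B(Y,r))}{\operatorname{vol}B(Y,r)}\,dY .$$

If $S\cap B(Y,r)$ is nonempty, apply Lemma 9 at one of its points. Every line parallel to $V$ meets this set in length at most $w=e^{-\varepsilon\eta h/8}$. A ball contains the double cone over its equatorial section, so the volume ratio is at most $dw/(2r)$. Substituting $r$ and $d\le D^2$ proves the lemma. ∎

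### D.3. Reaching the leading eigenvalues

**Lemma 11** *Assume (A3) and let $\delta\in(0,\frac12]$. On $\mathcal B$, outside an event of probability at most $\delta$, there is an $n$ with $\eta n\le K(\varepsilon)\log(D/\delta)$ such that*

$$C_n\in\mathcal K,\qquad a_n\le\varepsilon^2/2,\qquad|\nu_i(C_n)-\sigma_i|\le2\varepsilon\quad(i\le k).$$

**Proof.** Put $\ell=\log(D/\delta)\ge1$. Each column of $Z_0$ has variance at least $1/(\kappa D^2)$ in every direction. Its distance to the span of the other columns is therefore below $\delta/(2\sqrt\kappa D^2)$ with probability at most $\delta/(2D)$. The inverse squares of these distances sum to $\operatorname{tr}(Z_0^\top Z_0)^{-1}$. So $\nu_k(C_0)\ge\delta^2/(4\kappa D^5)$ outside an event of probability $\delta/2$. On $\mathcal B$, Lemma 6 then gives $C_n\in\mathcal K$ for $\eta n\ge15\ell$.

We divide time into $L=\lfloor2k\kappa/\tau^2\rfloor+1$ epochs by setting

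$$n_1=\Big\lceil\frac{15\ell+\log(6L\kappa^6/\tau)}{\eta}\Big\rceil,\qquad h_i=\lceil224\kappa/\varepsilon\rceil\,n_i,\qquad n_{i+1}=n_i+2h_i .$$

By Lemma 10,

$$\mathbb P(\mathcal B,\ Z_{n_i}\in\mathcal S_{h_i})\le3\tau^{-1}(\kappa D)^6e^{-\eta n_1}\le\frac{\delta}{2L}.$$

Discard these $L$ events. The total decrease of $\mathcal F$ within $\mathcal K$ is at most $2k\kappa<L\tau^2$. So some $C_{n_i}$ with $i\le L$ is $h_i$-stalled, and it cannot be misaligned. Moreover,

$$\eta n_i\le\big(1+2\lceil224\kappa/\varepsilon\rceil\big)^L\eta n_1\le K(\varepsilon)\,\ell .$$

At this iterate, (4) gives $a\le\varepsilon^2/2$. Put $\hat\Sigma=C+\Pi^\perp\Sigma\Pi^\perp$. By (2), $\|\Sigma-\hat\Sigma\|\le2a\le\varepsilon$. The eigenvalues of $\hat\Sigma$ are $\nu_1,\dots,\nu_k$ and $D-k$ numbers not exceeding $\nu_k+\varepsilon$. For $j\le k$, its $j$th largest eigenvalue therefore lies in $[\nu_j,\nu_j+\varepsilon]$. Weyl's inequality finishes the proof. ∎

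**Proof of Theorem 3.** At the iterate given by Lemma 11,

$$\mathcal F-\mathcal F_*=\tfrac12\langle\Pi,A\rangle+\tfrac12\sum_{i\le k}\log\frac{\sigma_i}{\nu_i}\le\tfrac12\sqrt k\,a+2k\kappa\varepsilon\le3k\kappa\varepsilon .$$

The bound persists because $\mathcal F$ does not increase. Replace $\varepsilon$ by $\varepsilon/(3\kappa)$ and enlarge $c$. ∎

## Appendix E. Rates of convergence ($N\le D$)

### E.1. The linear phase

**Lemma 12** *There is an $M=\kappa^c$ with the following property. Let $d_n$ be the Frobenius distance from $C_n$ to $\mathcal M$. If $C_0\in\mathcal K$ and $d_0\le\rho/(2M)$, then $C_n$ converges to some $C_\infty\in\mathcal M$, and*

$$d_n\le e^2(1-\eta\rho)^nd_0,\qquad\|C_n-C_\infty\|_F\le(1-\eta\rho)^n .$$

**Proof.** Let $C\in\mathcal K$ be at distance $d\le1/(2\kappa)$ from $\mathcal M$, with nearest point $C_*=\Sigma\Pi_*$. Choose an ordered eigenbasis $(e_i)$ of $\Sigma$ whose first $k$ vectors span the range of $\Pi_*$. We examine the three components of $x=b_{\Pi_*}(C-C_*)$.

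The first component has entries $(j,i)$ with $i\le k<j$, which $J$ multiplies by $1-\sigma_i/\sigma_j$. This factor is at most $-\rho$ unless $\sigma_i=\sigma_j$. In that case, rotation in the $(i,j)$ plane preserves $\mathcal M$ and moves $C_*$ in the direction $e_ie_j^\top+e_je_i^\top$. Since $C_*$ is a nearest point, the entry vanishes.

On the second component, $J$ multiplies entries by $-(\sigma_i/\sigma_j+\sigma_j/\sigma_i)\le-2$.

The third component is of second order. Indeed, $C$ has rank $k$, so in block form $C_{22}=C_{21}C_{11}^{-1}C_{12}$. Since $C_{11}\succeq I/(2\kappa)$, this block has Frobenius norm at most $2\kappa d^2$.

Now apply Lemma 7 with base point $C_*$, where $a=0$. For some $M=\kappa^c\ge80\kappa$, it gives

$$d_+\le(1-\eta\rho+M\eta d)\,d .$$

If $d_0\le\rho/(2M)$, then $d_n\le(1-\eta\rho/2)^nd_0$, and so $\sum_nM\eta d_n\le1$. Hence

$$d_n\le(1-\eta\rho)^nd_0\prod_j(1+2M\eta d_j)\le e^2(1-\eta\rho)^nd_0 .$$

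By (3), $\|C_{n+1}-C_n\|_F\le20\kappa\eta d_n$. Summing these increments gives convergence, with

$$\|C_n-C_\infty\|_F\le20e^2\kappa\rho^{-1}d_0(1-\eta\rho)^n\le(1-\eta\rho)^n.\qquad∎$$

### E.2. Proof of Theorem 2

Apply Lemma 11 with $\varepsilon=\kappa^{-c}\rho$. We show that the resulting iterate $C$ satisfies the hypothesis of Lemma 12.

Let $u_i$ be orthonormal eigenvectors of $C$ for $\nu_i$, and let $k_0=\#\{i:\sigma_i>\sigma_{k+1}\}\le k$. Split $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ projects onto the span of $u_1,\dots,u_{k_0}$. Let $Q_1$ and $Q_2$ be the spectral projectors of $\Sigma$ for the eigenvalues greater than $\sigma_{k+1}$ and equal to $\sigma_{k+1}$, respectively.

Let $l\in\{1,2\}$, and suppose that $u_i$ lies in the range of $\Pi_l$. By the definition of $\rho$, the number $\sigma_i$ is at distance at least $\rho/\kappa$ from the spectrum of $\Sigma$ on the range of $Q_l^\perp$. So $\nu_i$ is at distance at least $\rho/(2\kappa)$ from that spectrum. By (2), $\sum_i|(\Sigma-\nu_i)u_i|^2\le a^2$. Therefore

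$$\|Q_l^\perp\Pi_l\|_F\le2\kappa a/\rho<1 .$$

Let $\tilde\Pi_l$ project onto the range of $Q_l\Pi_l$. It has the same rank as $\Pi_l$, and $\|\tilde\Pi_l-\Pi_l\|_F=\sqrt2\|Q_l^\perp\Pi_l\|_F$. In particular $\tilde\Pi_1=Q_1$, so $\Sigma(\tilde\Pi_1+\tilde\Pi_2)\in\mathcal M$. By (2), its distance from $C$ is at most

$$7\kappa a/\rho\le7\kappa\varepsilon^2/\rho\le\rho/(2M).$$

Lemma 12 now gives the stated bound, after enlarging $c$. Letting $\delta\to0$ gives almost sure convergence.

For the flow, take $\eta_j\to0$. By Fatou's lemma, the set of starts that are exceptional for all large $j$ has probability at most $\delta$. For any other start in $\mathcal B$, the discrete bound holds along a subsequence. Along a further subsequence, the limits converge in the compact set $\mathcal M$. Euler's scheme converges on bounded time intervals, so the bound passes to the flow.

The law of $Z_0$ has a positive density. Hence the starts with $\|C(0)\|\le2$ from which the flow fails to converge to a point of $\mathcal M$ form a Lebesgue-null set. Dividing $C$ and $\Sigma$ by $j$, and replacing $\kappa$ by $j\kappa$, covers $\|C(0)\|\le2j$ for every integer $j\geq1$. ∎

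### E.3. Proof of Proposition 5

(a) Fix $C_*=Z_*Z_*^\top\in\mathcal M$ and a basis as in Lemma 12. If $\rho=2$, put $\Delta=e_1e_1^\top$. Otherwise put $\Delta=e_ie_j^\top+e_je_i^\top$ for a pair attaining $\rho$. In both cases $Jb_{\Pi_*}(\Delta)=-\rho\,b_{\Pi_*}(\Delta)$, and $\Delta=Z_*V^\top+VZ_*^\top$ for some $V$.

Take $Z_0$ in the ball of radius $s^2$ about $Z_*+sV$, an event of positive probability. For small $s>0$ we have $C_0\in\mathcal K$, and Lemma 7 gives $C_1-C_0=-\eta\rho s\Delta+O(\eta s^2)$.

Compare the trajectory with its own time shift by putting $x_n=b_{\Pi_n}(C_{n+1}-C_n)$. Then $R(x_0)\to-\rho$ as $s\to0$. By (3) and Lemmas 7 and 12, Lemma 8 applies with $\omega_n\lesssim s(1-\eta\rho)^n$. Fix $\rho''\in(\rho,\rho')$. For small $s$ we get $R(x_n)-\omega_n\ge-\rho''$ for all $n$. Hence $\|C_{n+1}-C_n\|_F\ge(1-\eta\rho'')^n|x_0|$, which proves (a).

(b) Let $e_1$ be a leading unit eigenvector of $\Sigma$, and put $z_n=Z_n^\top e_1$. Then

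$$z_{n+1}=\big((1+\eta)I-\eta\sigma_1^{-1}Z_n^\top Z_n\big)z_n ,$$

so $|z_n|\le e^{\eta n}|z_0|$ on $\mathcal B$. The entries of $\sqrt{4DN}\,z_0$ are independent standard normals. With probability at least $(s/3)^k$ they all lie in $[-s,s]$, and then $|z_0|^2\le s^2/(4D)$. Independently, Markov's inequality gives $\|(I-e_1e_1^\top)Z_0\|_F^2\le1$ with probability at least $\frac34$.

When both events occur, $\mathcal B$ holds and $e_1^\top C_ne_1\le e^{2\eta n}s^2/(4D)$. Every $C_*\in\mathcal M$ has $e_1^\top C_*e_1=\sigma_1$, and (b) follows. ∎

## Appendix F. Multiscale initialization

Put $\lambda_i=1/\sigma_i$, so that $\lambda_{r+1}-\lambda_r\ge\gamma$ for $r\le k$. Let $e_i$ be corresponding orthonormal eigenvectors. In this appendix, $Q_r$ projects onto the span of $e_1,\dots,e_r$.

### F.1. Four properties of the flow

Consider a solution of rank $r$, where $1\le r\le k$. Differential inequalities for extreme eigenvalues are understood to hold almost everywhere.

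**Smallest eigenvalue.** In the notation of Lemma 6, $\dot G=2G-GW-WG$. Hence $\dot\nu_r\ge2\nu_r-2\kappa\nu_r^2$, which gives

$$\nu_r(t)^{-1}\le e^{-2t}\nu_r(0)^{-1}+\kappa.\tag{7}$$

**Motion of the kernel.** Define orthogonal matrices $\Phi(t)$ by $\dot\Phi=[C,\Lambda]\Phi$ and $\Phi(0)=I$. For $v=\Phi v_0$ we have $\frac d{dt}Z^\top v=(I-Z^\top\Lambda Z)Z^\top v$. So $\Phi(t)$ maps $\ker C(0)$ onto $\ker C(t)$.

Transport an orthonormal basis $V$ of the kernel in this way, and put $\Theta=V^\top\Lambda V$. Then

$$\dot\Theta=2V^\top\Lambda C\Lambda V\succeq0 .$$

The smallest eigenvalue $\theta$ of $\Theta$ is therefore nondecreasing. If a unit vector $v\in\ker C$ attains it, then $(\Lambda-\theta)v$ lies in the range of $C$. Since $(\Lambda-\lambda_r)(\Lambda-\lambda_{r+1})\succeq0$, we obtain the Temple-type bound

$$\dot\theta\ge2\nu_r\min_v|(\Lambda-\theta)v|^2\ge2\nu_r(\theta-\lambda_r)(\lambda_{r+1}-\theta),\tag{8}$$

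where the minimum is over such vectors.

**Convergence of the range.** Put $\mathcal E=\operatorname{tr}(\Lambda\Pi)-\sum_{i\le r}\lambda_i$. Expanding the trace in the basis $(e_i)$ gives $\frac\gamma2\|\Pi-Q_r\|_F^2\le\mathcal E\le\kappa D$. We claim that

$$\dot{\mathcal E}\le-2\nu_r(\theta-\lambda_r)\,\mathcal E\qquad\text{whenever }\theta>\lambda_r.\tag{9}$$

Let $U$ be an orthonormal basis of the range, and put $B=V^\top\Lambda U$. Then $\dot{\mathcal E}=-\operatorname{tr}\dot\Theta\le-2\nu_r\|B\|_F^2$. Define

$$S=U^\top\Lambda U-B^\top(\Theta-\lambda_r)^{-1}B .$$

In the basis $(U,V)$ we have $\Lambda\succeq\operatorname{diag}(S,\lambda_rI)$. The matrix $\Lambda-\lambda_r$ has exactly $D-r$ positive eigenvalues, and $\Theta-\lambda_r$ is positive definite of that size. So the Schur complement $S-\lambda_r$ is negative semidefinite. Comparing the $r$ smallest eigenvalues now gives $\operatorname{tr}S\le\sum_{i\le r}\lambda_i$. Hence $\mathcal E\le\|B\|_F^2/(\theta-\lambda_r)$, and (9) follows.

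**Dependence on the start.** Let $\mathcal LX=\Lambda X+X\Lambda$, a self-adjoint operator with spectrum in $[2,2\kappa]$. For two solutions of arbitrary ranks, $\Delta=C'-C$ satisfies $\dot\Delta=2\Delta-\mathcal L(C'^2-C^2)$. Moreover, $\langle\Delta,C'^2-C^2\rangle=\operatorname{tr}((C+C')\Delta^2)\ge0$. So $e^{-4t}\langle\Delta,\mathcal L^{-1}\Delta\rangle$ is nonincreasing, and

$$\|\Delta(t)\|_F\le\sqrt\kappa\,e^{2t}\|\Delta(0)\|_F.\tag{10}$$

### F.2. Proof of Theorem 4

Let $C^{(r)}$ be the flow started from the first $r$ terms of $C(0)$, with associated $\Pi^{(r)}$ and $\Phi^{(r)}$. With $M$ from Lemma 12, put

$$\beta=\delta D^{-3/2},\qquad\varepsilon=\min\Big\{\frac\beta{24}\sqrt{\frac\gamma\kappa},\ \frac\gamma{4M}\Big\},\qquad t_0=0,\qquad t_r=\big(r-\tfrac12\big)T\quad(r\geq1).$$

We prove by induction that, with probability at least $1-r\delta/D$,

$$\|\Pi^{(r)}(t)-Q_r\|_F\le\varepsilon\qquad\text{for all }t\ge t_r.\tag{11}$$

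This is trivial for $r=0$. Condition on $\xi_1,\dots,\xi_{r-1}$ for which (11) holds at rank $r-1$.

*The new direction moves $\theta$ above $\lambda_r$.* We work at time $t=t_{r-1}$. By (10), orthogonality and Duhamel's formula,

$$\|\Phi^{(r)}(t)-\Phi^{(r-1)}(t)\|\le\int_0^t2\kappa^{3/2}e^{2s-2(r-1)T}ds\le\kappa^{3/2}e^{-T}\le\varepsilon .$$

The vector $w=\Phi^{(r-1)}(t)\xi_r$ is uniform on the unit sphere of $\ker C^{(r-1)}(t)$. A coordinate of such a vector lies in $[-\beta,\beta]$ with probability at most $\beta\sqrt D=\delta/D$. The projection of $e_r$ onto this kernel has norm at least $\frac12$. So $|\langle w,e_r\rangle|\ge\beta/2$ with probability at least $1-\delta/D$, and we assume this from now on.

Let $v\in\ker C^{(r)}(t)$ be a unit vector. It is within $\varepsilon$ of a unit vector orthogonal both to $w$ and to the range of $C^{(r-1)}(t)$. Hence $|Q_{r-1}v|\le2\varepsilon$ and $|\langle w,v\rangle|\le\varepsilon$. It follows that

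$$\tfrac\beta2|\langle v,e_r\rangle|\le3\varepsilon+|Q_r^\perp v| .$$

At least one of $|Q_r^\perp v|$ and $|\langle v,e_r\rangle|$ is at least $\frac12$. In either case $|Q_r^\perp v|\ge\beta/8$. Therefore, for the solution $C^{(r)}$,

$$\theta-\lambda_r\ge\frac{\gamma\beta^2}{64}-4\kappa\varepsilon^2\ge\frac{\gamma\beta^2}{128}.$$

*The flow amplifies this margin.* The margin persists because $\theta$ is nondecreasing. From time $(r-1)T$ on, (7) gives $\nu_r\ge1/(2\kappa)$. By (8), $\theta-\lambda_r$ then grows exponentially, at rate at least $\gamma/(2\kappa)$, until it reaches $\gamma/2$. This takes time at most $(2\kappa/\gamma)\log(64/\beta^2)\le T/4$. By (9), for $t\ge t_r$,

$$\|\Pi^{(r)}(t)-Q_r\|_F^2\le\frac{2\kappa D}\gamma\,e^{-\gamma T/(8\kappa)}\le\varepsilon^2 ,$$

provided the constant $c$ in $T$ is large enough. This proves (11).

*Conclusion.* We have $C=C^{(k)}$. By (7) and the limit $\eta\to0$ of Lemma 6, $C(t)\in\mathcal K$ for $t\ge kT$, and $\int_{kT}^{2kT}a^2\,dt\le4k\kappa$. At some time in $[kT,2kT]$ we therefore have $a\le2\sqrt{\kappa/T}\le\gamma/(4M)$. At that time, (2) and (11) give

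$$\|C-\Sigma Q_k\|_F\le a+\varepsilon\le\frac{\gamma}{2M}\le\frac{\rho}{2M}.$$

Applying Lemma 12 from this point and letting $\eta\to0$ completes the proof. ∎
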